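# The convergence threshold and worst-case rate of the adaptive Polyak heavy-ball method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive heavy-ball (AHB) method of Saab, Phoha, Zhu and Ray inserts secant estimates of curvature into Polyak's formulas and has one tuning parameter, $\gamma$. For smooth and strongly convex functions with condition number $\kappa$, its known guarantee requires $\gamma$ to exceed roughly $8\kappa$ and gives, at best, an iteration count of order $\kappa^2\log(1/\epsilon)$. We replace both the hypothesis and the rate by sharp ones. For all sufficiently large $\kappa$, AHB converges globally if and only if $\gamma$ exceeds an explicit algebraic threshold, which equals $\kappa/2-1/(4\kappa)+O(\kappa^{-2})$. For every $\kappa>1$ and $\gamma\ge\kappa/2+2$, its worst-case convergence factor is $1-4\sqrt\kappa/((\kappa+1)\gamma)+O(\gamma^{-2})$. The best factor over all $\gamma\ge1$ is $1-8\kappa^{-3/2}+O(\kappa^{-2})$. The guarantees hold in every dimension, and the matching examples have one or two variables.

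**Keywords** Polyak heavy-ball · Adaptive step-size · Global convergence · Worst-case analysis

## 1 Introduction

The performance of a first-order method depends on hyper-parameters whose best values are set by the curvature of the objective. This curvature is rarely known in advance. Adaptive methods therefore estimate it from gradients that have already been computed.

The heavy-ball (HB) method (Polyak, 1964) is a natural candidate for such estimates. Its update is

$$x_{k+1}=x_k-\alpha_k\nabla f(x_k)+\beta_k(x_k-x_{k-1}). \tag{1}$$

On quadratics, the best constant step-size and momentum are explicit functions of the smoothness constant $L$ and the strong convexity constant $\mu$.

Saab et al. (2022) evaluate these functions at secant estimates of $L$ and $\mu$, scaled through one parameter $\gamma\ge1$. Write $\kappa=L/\mu$. Their main theorem gives global linear convergence of the resulting AHB method for $\gamma>\gamma_0$, where $\gamma_0$ is an unspecified number satisfying

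$$\gamma_0\ge\max\left\{4\big(\kappa+\sqrt{\kappa^2-1}\big),\ 4(L+1)/\mu\right\}.$$

Their proof yields the factor $1-1/((\gamma+1)\kappa)$ for the objective gap. This leaves open which values of $\gamma$ are safe and how fast the method is in the worst case. We address both questions for the unmodified algorithm.

### 1.1 Related work

#### 1.1.1 Convergence analysis of HB with constant hyper-parameters

Ghadimi et al. (2015) gave a region of constant hyper-parameters in which HB converges globally. Lessard et al. (2016) found a three-cycle for Polyak's tuning, and Goujaud et al. (2025) used cycles to rule out acceleration for every constant tuning.

Sharp results are now available in this setting. Pasechnyuk-Vilensky and Takáč (2026) characterize convergence for general constant tunings and find the exact rate of Polyak's tuning. Hernanz (2026) shows that the best constant tuning has rate $1-(8+o(1))/\kappa$. These analyses do not cover AHB, whose coefficients depend on the trajectory.

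#### 1.1.2 Convergence analysis of HB with scheduled hyper-parameters

For smooth convex functions, He and Zhang (2026) obtain the rate $O(k^{-3/2})$ with randomized schedules. Ma and Zhang (2026) show that predetermined schedules with nonnegative step-sizes and momenta in $[0,1)$ cannot attain $O(k^{-2})$. In both works the coefficients are independent of the observed gradients.

#### 1.1.3 Convergence analysis of secant-based adaptive methods

Secant step-sizes were popularized by Barzilai and Borwein (1988). Yang and Yuan (2026) determine sharp asymptotic rates for that method on quadratics and near a minimizer. Globally it can cycle, even on a strongly convex function of one variable (Burdakov et al., 2019).

Limiting the growth of the step-size restores global convergence (Malitsky and Mishchenko, 2020; Zhou et al., 2024). Constant damping is no substitute for this safeguard on general convex functions (Malitsky and Mishchenko, 2024). AHB uses constant damping and has no growth limit. To our knowledge, the theorem of Saab et al. (2022) is still the best global guarantee for it.

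### 1.2 Contributions

- We prove global linear convergence for every $\gamma\ge\kappa/2+2$. For large $\kappa$, the exponent is about $4\sqrt\kappa$ times the known one at the same $\gamma$. The dependence of the iteration count on $\kappa$ drops from $\kappa^2$ to $\kappa^{3/2}$.
- We give a necessary and sufficient condition for global convergence, in closed form, for all sufficiently large $\kappa$.
- We construct a function of two variables that attains our rate, including its leading constant.

These results concern AHB itself and do not give a faster optimizer. They show that, for large $\kappa$, no choice of $\gamma$ makes AHB as fast as well-tuned gradient descent in the worst case.

## 2 The adaptive HB method

Let $g_k=\nabla f(x_k)$, $d_k=x_k-x_{k-1}$ and $h_k=g_k-g_{k-1}$.

**Algorithm 1** AHB (Saab et al., 2022). Choose $\gamma\ge1$ and $x_{-1}\ne x_0$. For $k=0,1,\dots$, apply (1) with

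$$\hat L_k=\gamma\frac{\|h_k\|}{\|d_k\|},\qquad \hat\mu_k=\frac{\|h_k-\hat L_kd_k\|}{\|d_k\|},$$

$$\alpha_k=\frac4{\big(\sqrt{\hat L_k}+\sqrt{\hat\mu_k}\big)^2},\qquad \beta_k=\left(\frac{\sqrt{\hat L_k}-\sqrt{\hat\mu_k}}{\sqrt{\hat L_k}+\sqrt{\hat\mu_k}}\right)^2 .$$

The coefficients depend only on the secant ratio and the cosine

$$\ell_k=\frac{\|h_k\|}{\|d_k\|},\qquad c_k=\frac{\langle h_k,d_k\rangle}{\|h_k\|\,\|d_k\|}.$$

To make this explicit, let $m(c)=\sqrt{\gamma^2-2\gamma c+1}$ and define

$$a(c)=\frac4{\big(\sqrt\gamma+\sqrt{m(c)}\big)^2},\qquad \beta(c)=\left(\frac{\sqrt\gamma-\sqrt{m(c)}}{\sqrt\gamma+\sqrt{m(c)}}\right)^2. \tag{2}$$

**Remark 1** If $d_k=0$ for some $k\ge1$, we keep the previous values of $\ell_k,c_k,\alpha_k,\beta_k$. The identity $\|h_k\|=\ell_k\|d_k\|$ then remains valid.

## 3 Global convergence for strongly convex objective functions

**Definition 1** The class $\mathcal F_{\mu,L}$ consists of all $\mu$-strongly convex functions with $L$-Lipschitz gradient on $\mathbb R^n$, for any $n$. The minimizer of such a function is denoted by $x^*$.

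**Definition 2** AHB is *globally convergent* on $\mathcal F_{\mu,L}$ if $x_k\to x^*$ for every function in the class and every initial pair. Its *worst-case factor* $q(\gamma,\kappa)$ is the supremum, over these functions and pairs, of $\limsup_k\,(f(x_k)-f(x^*))^{1/k}$.

We begin with the properties of the coefficients that the proofs use.

**Proposition 1** *Let $f\in\mathcal F_{\mu,L}$ and $\gamma\ge1$. For all $k\ge0$ and $c\in[0,1]$:*

(P1) $\mu\le\ell_kc_k\le\ell_k\le L$.

(P2) $\alpha_k=a(c_k)/\ell_k$ *and* $\beta_k=\beta(c_k)$.

(P3) $(\gamma^2+1)^{-1/2}\le a(c)\le a(1)$, *and* $a(1)\le1/(\gamma-1)$ *if* $\gamma>1$.

(P4) $\beta(c)\le a(c)^2/16$, *with equality at* $c=1$.

(P5) *Multiplying $f$ by a positive constant does not change the iterates.*

Our first result is an explicit guarantee for every condition number. For $\gamma>1$, set

$$W_k=\|g_k\|^2+\frac{\|h_k\|^2}{4(\gamma-1)}.$$

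**Theorem 1** *Let $f\in\mathcal F_{\mu,L}$ and $\gamma\ge\kappa/2+2$. Define*

$$\theta=\frac{\kappa+2}{2(\gamma-1)}\in(0,1],\qquad \nu=\frac{4\kappa}{(\kappa+1)(\gamma+1)(\sqrt\kappa+4\theta)}.$$

*Then, for every initial pair and all $k\ge0$, the iterates of Algorithm 1 satisfy*

$$f(x_k)-f(x^*)\le\frac{W_0}{\mu}\,e^{-\nu k}. \tag{3}$$

Some dependence on $x_{-1}$ in (3) is unavoidable: in one dimension, $x_0=x^*\ne x_{-1}$ gives $x_1\ne x^*$. Since $\|g_0\|^2/\mu\le2\kappa(f(x_0)-f(x^*))$, measuring the initial error by the gradient costs at most a factor $2\kappa$ inside the logarithm of the iteration count.

We next locate the exact boundary of convergence. Put

$$a_*=a(1)=\frac4{(\sqrt\gamma+\sqrt{\gamma-1})^2},\qquad \beta_*=\beta(1)=\frac{a_*^2}{16}.$$

For $\gamma\ge5/4$, let $y$ be the unique root in $(0,1)$ of

$$(a_*-2\beta_*)(1-y^2)=(2-a_*^2+2a_*\beta_*-2\beta_*^2)\,y, \tag{4}$$

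and define

$$\kappa_*(\gamma)=\frac{2(1-\beta_*y)}{a_*(1-y)}=2\gamma+\frac1{4\gamma}+O(\gamma^{-2}). \tag{5}$$

The existence of $y$ and the expansion are verified in Appendix A.

**Theorem 2**

(a) *Suppose that $\gamma\ge5/4$ and $\kappa\ge\kappa_*(\gamma)$, or that $1\le\gamma\le5/4$ and $\kappa\ge64$. Then AHB has a nonconstant periodic orbit on some $f\in\mathcal F_{\mu,L}$ of one variable.*

(b) *There is an absolute constant $\bar\gamma$ such that, if $\gamma\ge\bar\gamma$ and $\kappa<\kappa_*(\gamma)$, then (3) holds for every $f\in\mathcal F_{\mu,L}$ and every initial pair, with some $\nu>0$ that depends only on $\gamma$ and $\kappa$.*

The next theorem shows that the rate in Theorem 1 is sharp.

**Theorem 3** *Let $\kappa>1$ and $\gamma\ge\sqrt\kappa+3/2$. There are $f\in\mathcal F_{\mu,L}$ on $\mathbb R^2$ and an initial pair with $x_0\ne x^*$ such that, for all $k\ge0$,*

$$f(x_k)-f(x^*)=\rho^{2k}\big(f(x_0)-f(x^*)\big),\qquad \rho\ge1-\frac{2\sqrt\kappa}{(\kappa+1)(\gamma-5/4)}.$$

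**Corollary 1**

(a) *Uniformly over $\kappa>1$ and $\gamma\ge\kappa/2+2$,*

$$q(\gamma,\kappa)=1-\frac{4\sqrt\kappa}{(\kappa+1)\gamma}+O(\gamma^{-2}).$$

(b) *Let $\kappa$ be sufficiently large, and let $\gamma_*(\kappa)$ be the largest solution of $\kappa_*(\gamma)=\kappa$. Then AHB with $\gamma\ge1$ is globally convergent on $\mathcal F_{\mu,L}$ if and only if $\gamma>\gamma_*(\kappa)$. Moreover,*

$$\gamma_*(\kappa)=\frac\kappa2-\frac1{4\kappa}+O(\kappa^{-2}),\qquad \inf_{\gamma\ge1}q(\gamma,\kappa)=1-\frac8{\kappa^{3/2}}+O(\kappa^{-2}).$$

All proofs are in the appendix.

## 4 Results and discussion

### 4.1 Comparison with the known guarantee

**Table 1** Guarantees for AHB at large $\kappa$

| | Saab et al. (2022) | This paper |
|---|---|---|
| Condition on $\gamma$ | Above roughly $8\kappa$, sufficient | $\gamma>\gamma_*(\kappa)\approx\kappa/2$, necessary and sufficient |
| Condition unchanged by scaling $f$ | No | Yes |
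| Decrease per iteration | About $1/(\gamma\kappa)$ | About $4/(\gamma\sqrt\kappa)$ for $\gamma\ge\kappa/2+2$, sharp |
| Iterations per factor $e$ at the best $\gamma$ | About $8\kappa^2$ or more | About $\kappa^{3/2}/8$, sharp |

### 4.2 The worst-case trajectories

A step of AHB changes the gradient by about $(\ell_{k+1}/\ell_k)\|g_k\|/\gamma$. The cosine between this change and the step is at least the classical Kantorovich value $2\sqrt\kappa/(\kappa+1)$. The ratios $\ell_{k+1}/\ell_k$ telescope, so they cannot stay small. This explains the rate $1/(\gamma\sqrt\kappa)$. The trajectory in Theorem 3 zigzags with the smallest possible cosine at every iteration.

The threshold has a different cause. A short step across a region of curvature $\mu$ triggers a long step across a region of curvature $L$, and that step triggers another short one. At $\kappa=\kappa_*(\gamma)$ this alternation closes into a four-cycle.

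### 4.3 Small values of $\gamma$

Formula (5) gives $\kappa_*(1.3)\approx9.24$, $\kappa_*(1.8)\approx4.22$ and $\kappa_*(2)\approx4.44$. Theorem 2(a) also covers $\gamma=1$ and $\gamma=1.2$. All five values perform well in the experiments of Saab et al. (2022), yet each admits a cycle at a moderate condition number.

## 5 Conclusion

For large condition numbers, we have determined exactly when AHB converges globally, and we have found its best worst-case rate with the leading constant. We have not computed $\bar\gamma$, and the exact threshold for small $\kappa$ remains open. Since a safe constant $\gamma$ must grow with $\kappa$, a globally convergent version that needs no tuning has to vary $\gamma$ or add a safeguard.

## Appendix

Appendix A collects preliminaries. Appendix B proves Proposition 1 and a one-step estimate. Appendices C, D and E prove Theorems 1, 2 and 3, and Appendix F proves Corollary 1.

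## Appendix A: Preliminaries

Let $f\in\mathcal F_{\mu,L}$, $d=x-x'$ and $h=\nabla f(x)-\nabla f(x')$. We use two standard inequalities (Nesterov, 2003, Theorems 2.1.10 and 2.1.12). The first is $f(x)-f(x^*)\le\|\nabla f(x)\|^2/(2\mu)$. The second is

$$\langle h-\mu d,\ Ld-h\rangle=(L+\mu)\langle h,d\rangle-\|h\|^2-\mu L\|d\|^2\ge0. \tag{6}$$

We also use the following interpolation theorem, due to Taylor et al. (2017) for finite sets and to Azagra et al. (2018) in the general form stated here. Let $\Lambda>0$, and let a family $(x_i,p_i,\psi_i)$ in $\mathbb R^n\times\mathbb R^n\times\mathbb R$ satisfy

$$\psi_i-\psi_j-\langle p_j,x_i-x_j\rangle\ge\frac{\|p_i-p_j\|^2}{2\Lambda}\quad\text{for all }i,j. \tag{7}$$

Then there is a convex $\psi$ with $\Lambda$-Lipschitz gradient such that $\psi(x_i)=\psi_i$ and $\nabla\psi(x_i)=p_i$ for all $i$.

We now verify (4) and (5). For $\gamma\ge5/4$ we have $0<a_*<1.53$, so $a_*-2\beta_*>0$. The coefficient on the right of (4) equals $2-a_*^2+a_*^3/8-a_*^4/128$. It is decreasing in $a_*$ and positive at $1.53$. Hence (4) has a unique root in $(0,1)$, and $\kappa_*$ is continuous with $\kappa_*>2/a_*>1$.

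By the implicit function theorem, $y$ is analytic in $a_*$ near zero, with $y=a_*/2-a_*^2/16+O(a_*^3)$. Therefore

$$\kappa_*=\frac2{a_*}+1+\frac{3a_*}8+O(a_*^2).$$

The identity $\sqrt\gamma=1/\sqrt{a_*}+\sqrt{a_*}/4$ gives

$$\gamma=\frac1{a_*}+\frac12+\frac{a_*}{16}, \tag{8}$$

and (5) follows. Since $a_*\kappa_*$ is analytic and equals $2$ at $a_*=0$, the function $\kappa_*(\gamma)$ is strictly increasing for large $\gamma$.

## Appendix B: Proof of Proposition 1

Strong convexity, the Cauchy–Schwarz inequality and smoothness give (P1). Expanding the square gives $\hat\mu_k=\ell_km(c_k)$, which proves (P2) and hence (P5). For $c\in[0,1]$,

$$\gamma-1=m(1)\le m(c)\le\sqrt{\gamma^2+1},$$

which proves (P3). Finally, $\beta(c)=(\gamma-m(c))^2a(c)^2/16$ and $|\gamma-m(c)|\le1$, with equality at $c=1$. This proves (P4). □

The following lemma is used in both convergence proofs. Write

$$\eta=\frac1{\gamma-1},\qquad \xi_k=-\frac{\beta_k}{\alpha_k}d_k,\qquad u_k=g_k+\xi_k,$$

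so that $d_{k+1}=-\alpha_ku_k$ and $W_k=\|g_k\|^2+\frac\eta4\|h_k\|^2$.

**Lemma 1** *Let $\gamma\ge2$ and $L+\mu=2$, and set*

$$\delta_k=\alpha_k\Big[\big(1-(1+\eta/2)\alpha_k\big)\ell_{k+1}^2+\mu L\Big].$$

*Then $\|u_k\|^2\le2W_k$ and*

$$W_{k+1}\le\|g_k\|^2+\frac\eta{16}\|h_k\|^2-\delta_k\|u_k\|^2. \tag{9}$$

*If $0\le\delta\le\min\{\delta_k,1\}$, then $W_{k+1}\le e^{-(1-\eta/4)\delta}\,W_k$.*

*Proof* By (P2)–(P4), $\|\xi_k\|\le\frac\eta{16}\|h_k\|$, which gives $\|u_k\|^2\le2W_k$. Expanding $\|g_k+h_{k+1}\|^2$ and applying (6), we obtain

$$\begin{aligned}\|g_{k+1}\|^2&=\|g_k\|^2-\frac2{\alpha_k}\langle d_{k+1},h_{k+1}\rangle-2\langle\xi_k,h_{k+1}\rangle+\|h_{k+1}\|^2\\&\le\|g_k\|^2+\frac\eta{16}\|h_k\|^2-\Big(\frac1{\alpha_k}-1-\frac\eta{16}\Big)\|h_{k+1}\|^2-\mu L\alpha_k\|u_k\|^2.\end{aligned}$$

Add $\frac\eta4\|h_{k+1}\|^2$ to both sides. Then (9) follows from $\frac1{16}+\frac14\le\frac12$ and $\|h_{k+1}\|=\alpha_k\ell_{k+1}\|u_k\|$.

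By Young's inequality,

$$\|u_k\|^2\ge(1-\eta/4)\|g_k\|^2-\frac4\eta\|\xi_k\|^2\ge(1-\eta/4)\|g_k\|^2-\frac\eta{64}\|h_k\|^2.$$

For $\delta$ as in the statement, (9) therefore gives

$$W_{k+1}\le\big(1-(1-\eta/4)\delta\big)\|g_k\|^2+\frac5{16}\cdot\frac\eta4\|h_k\|^2.$$

The last claim follows because $5/16<e^{-1}$. □

## Appendix C: Proof of Theorem 1

The next lemma bounds the decrease at each step from below by a quantity that telescopes.

**Lemma 2** *For $s,t\in[1,\kappa]$ and $\theta\in[0,1]$,*

$$F_\theta(s,t):=\frac{(1-\theta/s)t^2+\kappa}{s}\ \ge\ \frac{2\kappa}{\sqrt\kappa+4\theta}\Big(1+\log\frac ts\Big).$$

*Proof* Put $r=t/s$ and $\sigma=\sqrt\kappa$, so that $F_\theta=r(t+\kappa/t)-\theta r^2$. Since $F_\theta>0$, we may assume $1+\log r>0$. The left side is affine in $\theta$ and the right side is convex in $\theta$. It thus suffices to consider $\theta=0$ and $\theta=1$.

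For $\theta=0$ we have $F_0\ge2\sigma r\ge2\sigma(1+\log r)$.

Let $\theta=1$ and $r\ge\sigma$. Then $t\ge r\ge\sigma$, so $t+\kappa/t\ge r+\kappa/r$ and $F_1\ge\kappa$. The bounds $r\le\kappa$ and $\log\sigma\le\log4-1+\sigma/4$ give $1+\log r\le(\sigma+4)/2$, as required.

Let $\theta=1$ and $r\le\sigma$. Then $F_1\ge2\sigma r-r^2$, and

$$\frac{\sigma+4}{2\kappa}F_1\ge r+\frac r\sigma\Big(4-\frac r2-\frac{2r}\sigma\Big)\ge r+\frac r\sigma\Big(2-\frac r2\Big)\ge\min\Big\{r,\ 2+\frac r2\Big\}\ge1+\log r.\qquad□$$

*Proof of Theorem 1* By (P5) we may assume $L+\mu=2$, so that $\mu=2/(\kappa+1)$. The hypothesis gives $\eta\le2/(\kappa+2)$. Hence

$$(1+\eta/2)\alpha_k\le\frac{\kappa+2}{\kappa+1}\cdot\frac\eta{\ell_k}=\frac{\theta\mu}{\ell_k}\le1.$$

Writing $F_k=F_\theta(\ell_k/\mu,\ \ell_{k+1}/\mu)$, we obtain

$$0<a(c_k)\mu F_k\le\delta_k\le\alpha_k\big[(1-\alpha_k)L^2+\mu L\big]=1-(1-\alpha_kL)^2\le1.$$

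Since $\gamma\ge5/2$, we have $(1-\eta/4)(\gamma+1)\ge\gamma+5/12\ge\sqrt{\gamma^2+1}$. By (P3), it follows that $(1-\eta/4)a(c_k)\ge1/(\gamma+1)$. Lemmas 1 and 2 now give

$$W_{k+1}\le\exp\Big(-\frac{\mu F_k}{\gamma+1}\Big)W_k\le e^{-\nu}\Big(\frac{\ell_k}{\ell_{k+1}}\Big)^{\nu}W_k.$$

Consequently $W_k\le\kappa^\nu e^{-\nu k}W_0$.

Finally, $\nu\le2/(\gamma+1)\le4/(\kappa+6)$ and $\log\kappa\le(\kappa+6)/6$, so $\kappa^\nu\le e^{2/3}<2$. The bound $f(x_k)-f(x^*)\le W_k/(2\mu)$ completes the proof. □

## Appendix D: Proof of Theorem 2

### D.1 Periodic orbits

As in Lessard et al. (2016), we use functions with piecewise linear derivatives. The four-cycle is analogous to the Barzilai–Borwein cycle of Burdakov et al. (2019). In one dimension $c_k=1$, and AHB reads

$$d_{k+1}=\beta_*d_k-a_*g_k/\ell_k.$$

*The case $\gamma\ge5/4$.* The classes are nested, so it suffices to take $L=\kappa_*\mu$. Define $T=a_*/(\mu(1-\beta_*y))$ and $\tau=yT$. Then

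$$T=\frac{a_*}\mu+\beta_*\tau,\qquad T-\tau=\frac2L,\qquad \tau=a_*T\,\frac{1+\mu\tau}{2+\mu\tau}-\beta_*T. \tag{10}$$

The first identity is the definition of $T$, and the second is the definition of $\kappa_*$. Since $\mu\tau=a_*y/(1-\beta_*y)$, the third is equivalent to

$$(y+\beta_*)\big(2+(a_*-2\beta_*)y\big)=a_*\big(1+(a_*-\beta_*)y\big),$$

which is (4).

Let $f'$ be odd and continuous, with slope $L$ on $[-1/L,1/L]$ and slope $\mu$ elsewhere. Start from $x_{-1}=1/L+\tau$ and $x_0=1/L$. Then $g_0=1$ and $\ell_0=\mu$, so (10) gives $d_1=-T$ and $x_1=-x_{-1}$. Next, $g_1=-(1+\mu\tau)$ and $\ell_1=(2+\mu\tau)/T$, so $d_2=\tau$ and $x_2=-x_0$. By symmetry the orbit has period four.

*The case $1\le\gamma\le5/4$.* Now $a_*\in[3/2,4]$, so $\beta_*\in[9/64,1]$, $a_*-\beta_*\in[87/64,3]$ and $a_*>1+2\beta_*$. For $s\in[0,1]$, let

$$m_1=\frac{s+\beta_*}{1+(a_*-\beta_*-1)s},\qquad m_2=\frac{a_*-\beta_*-s}{1+\beta_*(1-s)}.$$

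Both numbers lie in $[3/64,3]$. The quantity $sm_1+(1-s)m_2$ is greater than $1$ at $s=0$ and less than $1$ at $s=1$. Fix $s\in(0,1)$ at which it equals $1$.

Let $f'$ be continuous, with slope $m_2$ to the left of $1-s$, slope $m_1$ to the right, and $f'(1)=(s+\beta_*)/a_*$. Starting from $x_{-1}=0$ and $x_0=1$, we find successively

$$\begin{aligned}\ell_0&=1,& d_1&=\beta_*-(s+\beta_*)=-s,\\ \ell_1&=m_1,& d_2&=-\beta_*s-(s+\beta_*)/m_1+a_*s=-(1-s),\\ \ell_2&=m_2,& d_3&=-\beta_*(1-s)+(a_*-\beta_*-s)/m_2=1.\end{aligned}$$

The orbit has period three. If $\kappa\ge64$, a positive multiple of $f$ lies in $\mathcal F_{\mu,L}$. This proves part (a). □

### D.2 Convergence up to the threshold

The proof shows that a trajectory can avoid a definite decrease only by staying close to the four-cycle. It then compares such a trajectory with the cycle itself.

Let $\varepsilon=1/\gamma$ be sufficiently small. All constants in $O(\cdot)$ below are absolute, and in particular do not depend on the dimension.

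Denote the given strong convexity constant by $\mu_0$, and redefine $\kappa=\kappa_*(\gamma)$ and $\mu=L/\kappa<\mu_0$. Then $f$ still belongs to $\mathcal F_{\mu,L}$. Normalize so that $L+\mu=2$, let $T,\tau$ be as in (10), and put $\alpha_*=a_*/\mu$. From (5) and (8),

$$\mu=\varepsilon+O(\varepsilon^2),\quad \mu L=2\varepsilon+O(\varepsilon^2),\quad \alpha_*=1+\varepsilon+O(\varepsilon^2),\quad T=1+O(\varepsilon),\quad \tau=\frac\varepsilon2+O(\varepsilon^2).$$

Since $\mu_0\le\ell_k\le2$, we have

$$\varepsilon/3\le\alpha_k\le\alpha_*-\vartheta,\qquad \vartheta:=a_*(1/\mu-1/\mu_0)>0.$$

The function $a(c)/\varepsilon$ and the quotient that is squared in (2) are smooth in $(\varepsilon,c)$. At $\varepsilon=0$ they equal $1$ and $0$, respectively. Hence, on $[0,1]$,

$$a(c)-\varepsilon,\ \ \beta(c),\ \text{ and their first three derivatives in } c \text{ are } O(\varepsilon^2). \tag{11}$$

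**Step 1: Division into blocks.** Call $k$ *long* if $(1+\eta/2)\alpha_k>1$ and $\alpha_k\ell_{k+1}>1$.

If the first condition fails, then $\delta_k\ge\mu L\alpha_k$. If only the second fails, then $\alpha_k=1+O(\varepsilon)$ and

$$\delta_k\ge\frac1{\alpha_*}-1-\frac\eta2+\mu L\alpha_k=\frac\varepsilon2+O(\varepsilon^2).$$

In both cases $\delta_k\ge\varepsilon\alpha_k/3$, and Lemma 1 gives

$$W_{k+1}\le e^{-\varepsilon\alpha_k/4}W_k\qquad\text{if $k$ is not long.} \tag{12}$$

If $k$ is long, then $\alpha_k=1+O(\varepsilon)$, $\ell_k=O(\varepsilon)$ and $\alpha_{k+1}=O(\varepsilon)$. In particular, $k+1$ is not long. Also $\delta_k\ge-O(\varepsilon)$, so (9) gives

$$W_{k+1}\le(1+O(\varepsilon))W_k. \tag{13}$$

Partition the indices into *pairs* $\{k,k+1\}$ with $k$ long and the remaining *singletons*. The *gain* of a block $\{k,\dots,j\}$ is $\log(W_k/W_{j+1})$. If $W_k=0$, the method stays at $x^*$ from then on, so we consider only times at which $W_k>0$.

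Call a pair $\{k,k+1\}$ *critical* if $k\ge1$, $W_{k-1}\le2W_k$, and its gain is at most $\varepsilon^2$.

**Step 2: A critical pair is close to the cycle.** For a critical pair,

$$\|d_k\|=\alpha_{k-1}\|u_{k-1}\|\le2\alpha_{k-1}\sqrt{W_k}.$$

Thus $\|h_k\|=O(\varepsilon)\sqrt{W_k}$ and $W_k=(1+O(\varepsilon^3))\|g_k\|^2$.

Divide all gradients and displacements by $\|g_k\|$, so that $e:=g_k$ is a unit vector. Then $d_k=O(\alpha_{k-1})=O(1)$, and the update gives

$$d_{k+1}=-\alpha_ke+O(\varepsilon^2),\qquad d_{k+2}=-\alpha_{k+1}g_{k+1}+O(\varepsilon^2)=O(\varepsilon).$$

It follows that $h_{k+2}=O(\varepsilon)$ and $W_{k+2}=\|g_{k+2}\|^2+O(\varepsilon^3)$. Define

$$\Delta=\|g_{k+2}\|^2-1,\quad s=\alpha_*-\alpha_k,\quad v=g_{k+2}+e,\quad H=g_{k+2}-e,\quad D=d_{k+1}+d_{k+2}.$$

Criticality, (12) and (13) give $-2\varepsilon^2\le\Delta\le O(\varepsilon)$. In particular, $\|H\|\le2+O(\varepsilon)$. We also have $\|H\|=\ell_{k+1}+O(\varepsilon)\ge1/2$. Therefore

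$$\alpha_{k+1}=\frac\varepsilon{\|H\|}+O(\varepsilon^2),\qquad D=-\alpha_ke-\alpha_{k+1}g_{k+2}+O(\varepsilon^2).$$

Apply (6) to $x_k$ and $x_{k+2}$. Using $2\langle H,e\rangle=\Delta-\|H\|^2$ and $2\langle H,g_{k+2}\rangle=\Delta+\|H\|^2$, we get

$$(\alpha_k+\alpha_{k+1})\Delta\le(\alpha_k-\alpha_{k+1}-1)\|H\|^2-2\varepsilon+O(\varepsilon^2).$$

Substituting the expansions of $\alpha_*$ and $\alpha_{k+1}$ on the right yields

$$(\alpha_k+\alpha_{k+1})\Delta+s\|H\|^2+\varepsilon(2-\|H\|)(1+\|H\|)\le O(\varepsilon^2).$$

Each term on the left is at least $-O(\varepsilon^2)$, so each is $O(\varepsilon^2)$. Hence $\|H\|=2+O(\varepsilon)$. Since $\|v\|^2=4+2\Delta-\|H\|^2$, we conclude that

$$\vartheta\le s=O(\varepsilon^2),\qquad\|v\|^2=O(\varepsilon). \tag{14}$$

**Step 3: Comparison with the cycle.** Keep the normalization of Step 2. For a vector $x$, write $x^\parallel=\langle x,e\rangle$. Note that $2v^\parallel=\|v\|^2-\Delta$. Define the deviations from the cycle

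$$p=d_{k+1}+Te,\qquad r=d_{k+2}-\tau e,\qquad w=h_{k+2}-\mu d_{k+2},$$

$$z=g_{k+1}+(1+\mu\tau)e=v-w-\mu r.$$

By Step 2, $p=O(\varepsilon^2)$, $r=O(\varepsilon)$, $w=O(\varepsilon)$, $z=O(\sqrt\varepsilon)$ and $z^\parallel=O(\varepsilon)$.

Inequality (6) for the last step gives $\|w\|^2\le2\langle w,d_{k+2}\rangle=2\tau w^\parallel+2\langle w,r\rangle$. Hence

$$\omega:=\tau w^\parallel+\|r\|^2\ge\|w\|^2/4.$$

We measure the deviation of the incoming displacement by the scale-free quantity

$$X_j=\frac{|\langle d_j+\tau g_j,\ g_j\rangle|+\|d_j+\tau g_j\|^2}{\|g_j\|^2},$$

and we bound all errors in terms of

$$M=s+\omega+\varepsilon\|v\|^2+|\Delta|+\varepsilon^2X_k.$$

*The long step.* By (P1)–(P3), $c_k\ge\mu/\ell_k\ge\alpha_k/\alpha_*\ge1-s$. Thus $\beta_k-\beta_*=O(\varepsilon^2s)$ by (11). The first identity in (10) gives

$$p=se+\beta_*(d_k+\tau e)+(\beta_k-\beta_*)d_k.$$

Together with (14), this implies

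$$p^\parallel=s+O(\varepsilon^2s+\varepsilon^2X_k),\qquad\|p\|^2=O(\varepsilon^2M),\qquad\langle v,p\rangle=O(\sqrt\varepsilon M). \tag{15}$$

*The short step.* We have $d_{k+2}=\Psi(d_{k+1},g_{k+1})$, where

$$\Psi(d,g)=-a(c)\frac{\|d\|}{\|g-e\|}\,g+\beta(c)d,\qquad c=\frac{\langle g-e,d\rangle}{\|g-e\|\,\|d\|}.$$

By (10), $\Psi$ equals $\tau e$ at the base point $(-Te,-(1+\mu\tau)e)$. This point is within $O(\varepsilon)$ of $(-e,-e)$.

Let $N(d,g)=-\|d\|g/\|g-e\|$. By (11), $\Psi-\varepsilon N$ and its first three derivatives are $O(\varepsilon^2)$ near $(-e,-e)$. At $(-e,-e)$, the differential of $N$ sends $(p,z)$ to

$$-z/2+(z^\parallel/4-p^\parallel/2)\,e,$$

and the term of $N^\parallel$ that is quadratic in $z$ is $-(\|z\|^2+(z^\parallel)^2)/16$.

The function $\Psi^\parallel$ is invariant under orthogonal maps that fix $e$. Its differential at the base point therefore involves only $p^\parallel$ and $z^\parallel$. Taylor's theorem at the base point gives

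$$r=-\frac\varepsilon2z+O\big(\varepsilon|z^\parallel|+\varepsilon\|p\|+\varepsilon^{3/2}\|z\|\big), \tag{16}$$

$$r^\parallel=-\frac\varepsilon4z^\parallel-\frac\varepsilon{16}\|z\|^2+O\big(\varepsilon^2|z^\parallel|+\varepsilon|p^\parallel|+\varepsilon\|p\|^2+\varepsilon\|p\|\|z\|+\varepsilon^{3/2}\|z\|^2\big). \tag{17}$$

We know that $\|v\|^2\le M/\varepsilon$ and $\|w\|^2\le4M$. Combining $z=v-w-\mu r$ with (15) and (16) gives

$$\|z\|^2=O(M/\varepsilon),\qquad\|r\|^2=O(\varepsilon M),\qquad\|z-v\|^2=O(M).$$

Since $w^\parallel=(\omega-\|r\|^2)/\tau$, it follows that

$$\varepsilon\|z\|^2=\varepsilon\|v\|^2+O(\sqrt\varepsilon M),\qquad \varepsilon z^\parallel=\frac\varepsilon2\|v\|^2-2\omega+O(\varepsilon M+\varepsilon^2|r^\parallel|).$$

Insert these in (17) and absorb the term $O(\varepsilon^2|r^\parallel|)$. This gives the first estimate in (18), and hence $\varepsilon z^\parallel=O(M)$. The second estimate then follows from (16) and $\|v\|=O(\sqrt\varepsilon)$:

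$$r^\parallel=\frac\omega2-\frac{3\varepsilon}{16}\|v\|^2+O(\sqrt\varepsilon M),\qquad\langle v,r\rangle=-\frac\varepsilon2\|v\|^2+O(\sqrt\varepsilon M). \tag{18}$$

*The two steps together.* We have $H=-2e+v$ and, by (10), $D=-(2/L)e+p+r$. Expand $\langle H-\mu D,\ LD-H\rangle\ge0$ and drop the term $-\mu L\|p+r\|^2$. The result is

$$(1-1/\kappa)\Delta\le-\frac{\|v\|^2}\kappa-2(L-\mu)(p^\parallel+r^\parallel)+2\langle v,p+r\rangle.$$

Here $1/\kappa=\varepsilon/2+O(\varepsilon^2)$ and $L-\mu=2+O(\varepsilon)$. By (15) and (18),

$$\Delta\le-4s-2\omega-\frac{3\varepsilon}4\|v\|^2+Y,\qquad0\le Y=O(\varepsilon^2X_k+\sqrt\varepsilon M).$$

In particular $\Delta\le Y$, which implies $\Delta\le-|\Delta|+2Y$. Averaging this bound with the displayed one gives

$$\Delta\le-\tfrac38M+O(\varepsilon^2X_k+\sqrt\varepsilon M)\le-\tfrac14M+C\varepsilon^2X_k$$

for an absolute constant $C$.

Finally, $d_{k+2}+\tau g_{k+2}=r+\tau v$ and $g_{k+2}=v-e$. By (18), we obtain $X_{k+2}=O(M)$. Since $\log(1+\Delta)\le\Delta$ and $M\ge\vartheta$, we conclude that

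$$\log\|g_{k+2}\|^2+C\varepsilon^2X_{k+2}\le\log\|g_k\|^2+C\varepsilon^2X_k-\vartheta/8. \tag{19}$$

This inequality does not depend on the normalization.

**Step 4: Summation.** Consider $J$ consecutive critical pairs starting at $k$. By Step 2, $X_k=O(\alpha_{k-1})$, and $W$ agrees with $\|g\|^2$ up to a factor $1+O(\varepsilon^3)$ at both ends of the run. Since $\alpha_{k-1}\ge\varepsilon/3$, summing (19) shows that the total gain of the run is at least

$$J\vartheta/8-O(\varepsilon^2\alpha_{k-1}). \tag{20}$$

Fix $K$ with $W_K>0$, and consider the blocks contained in $\{0,\dots,K-1\}$. At most one index is left over, and by (13) it costs a factor $1+O(\varepsilon)$. Each noncritical block falls under one of the following cases.

- A singleton $\{j\}$ has gain at least $\varepsilon\alpha_j/4$, by (12).
- A pair has gain greater than $\varepsilon^2$. Its last step-size is $O(\varepsilon)$.
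- A pair $\{k,k+1\}$ has $W_{k-1}>2W_k$. Its gain is at least $-O(\varepsilon)$. The preceding block has gain at least $\log2-O(\varepsilon)\ge1/2$ and is therefore noncritical. We transfer $1/4$ of gain from that block to the pair.
- The block is the pair $\{0,1\}$. We add $1/4$ to its gain, at the cost of a factor $e^{1/4}$ in the final bound.

After these adjustments, every noncritical block with last index $j$ has gain at least $c_0\varepsilon\alpha_j\ge c_0\varepsilon^2/3$, where $c_0>0$ is absolute.

Every maximal run of critical pairs is preceded by a noncritical block. For small $\varepsilon$, half of that block's gain covers the error term in (20). Hence

$$W_K\le2e^{-\nu K}W_0,\qquad\nu=\min\{c_0\varepsilon^2/12,\ \vartheta/16\}.$$

The number $\vartheta$ depends only on $\gamma$ and $L/\mu_0$, and $f(x_K)-f(x^*)\le W_K/(2\mu_0)$. This proves part (b). □

## Appendix E: Proof of Theorem 3

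We prescribe a trajectory and then interpolate it. This approach is used for constant-parameter HB by Goujaud et al. (2025) and, with geometric trajectories, by Pasechnyuk-Vilensky and Takáč (2026). Here the trajectory must also reproduce its own hyper-parameters.

Set

$$\ell=\sqrt{\mu L},\quad c=\frac{2\sqrt\kappa}{\kappa+1},\quad a=a(c),\quad\beta=\beta(c),\quad\alpha=\frac a\ell.$$

By (P3), $a<2/3$ and $a<1/\sqrt\kappa<c<1$. Define

$$R=\sqrt{(1+\beta)^2-2(1+\beta)ac+a^2},\qquad A=1+\beta-R,\qquad B=1+\beta+R.$$

Then $1+\beta-ac<R<1+\beta$, so $0<A<ac<1<B$.

Let $t=\sqrt{(ac-A)/(B-ac)}$. Both $A$ and $B$ solve $\lambda^2=2(1+\beta)(\lambda-ac)+a^2$. Consequently,

$$\frac{A+Bt^2}{1+t^2}=ac,\qquad\frac{A^2+B^2t^2}{1+t^2}=a^2. \tag{21}$$

Since $R>1/3>a/2\ge2\sqrt\beta$, the polynomial $\lambda^2-R\lambda+\beta$ has real roots. Let $\rho$ be the larger one. The polynomial equals $A>0$ at $1$, and $R<2$, so $\sqrt\beta<\rho<1$. From $A=(1-\rho)(1-\beta/\rho)$ we obtain

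$$1-\rho\le\frac{ac}{1-a/4}\le\frac c{\gamma-5/4}.$$

*The trajectory.* Let $Q=\operatorname{diag}(A,B)/\alpha$. For $k\ge-1$, set

$$x_k=\Big(\frac{\rho^k}{1-\rho},\ \frac{t(-\rho)^k}{1+\rho}\Big),\qquad g_k=Qx_k,\qquad f_k=\tfrac12\langle Qx_k,x_k\rangle.$$

Because $1+\beta-A=R$ and $1+\beta-B=-R$, these points satisfy $x_{k+1}=x_k-\alpha g_k+\beta d_k$.

Each $d_k$ is a negative multiple of $(1,t)$ or $(1,-t)$. By (21), $\ell_k=\ell$ and $c_k=c$. Thus AHB selects exactly $\alpha$ and $\beta$ on these data.

*Interpolation.* Adjoin the point $0$, with zero gradient and zero value. Apply (7) with

$$\Lambda=L-\mu,\qquad p_k=g_k-\mu x_k,\qquad\psi_k=f_k-\frac\mu2\|x_k\|^2.$$

For two data points with difference $z$, condition (7) becomes

$$P(z):=\langle(Q-\mu I)z,\ (LI-Q)z\rangle\ge0.$$

The quadratic form $P$ is diagonal, and

$$P(1,\pm t)=(1+t^2)\big((L+\mu)\ell c-\ell^2-\mu L\big)=0.$$

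Its second diagonal entry is negative, because $B>1>a\sqrt\kappa=\alpha L$. Hence $P(z)$ is a positive multiple of $t^2z_1^2-z_2^2$.

Every $d_k$ lies in the closed convex cone $\{z:|z_2|\le-tz_1\}$. Up to sign, every difference of data points is a finite or convergent sum of such vectors. Thus (7) holds.

Let $\psi$ be the interpolating function and put $f=\psi+\frac\mu2\|\cdot\|^2$. Then $f\in\mathcal F_{\mu,L}$, $x^*=0$, $f(x^*)=0$, and AHB generates $(x_k)$. Since $f_k=\rho^{2k}f_0$, the theorem follows. □

## Appendix F: Proof of Corollary 1

(a) Since $\kappa/2+2\ge\sqrt\kappa+3/2$, Theorems 1 and 3 give

$$1-\frac{4\sqrt\kappa}{(\kappa+1)(\gamma-5/4)}\le q(\gamma,\kappa)\le e^{-\nu}.$$

We have $\theta/(\kappa+1)=O(1/\gamma)$, so $\nu=4\sqrt\kappa/((\kappa+1)\gamma)+O(\gamma^{-2})$. Both bounds therefore have the stated expansion.

(b) Choose $\gamma_1\ge\max\{\bar\gamma,5/4\}$ such that $\kappa_*$ is strictly increasing on $[\gamma_1,\infty)$. Let $\kappa$ exceed both $64$ and the maximum of $\kappa_*$ on $[5/4,\gamma_1]$. Theorem 2 then gives a cycle for every $1\le\gamma\le\gamma_*(\kappa)$, and linear convergence for every $\gamma>\gamma_*(\kappa)$. Inverting (5) gives the expansion of $\gamma_*$.

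For $\gamma\le\gamma_*$, the cycles imply $q(\gamma,\kappa)\ge1$. For $\gamma>\gamma_*$ and large $\kappa$, Theorem 3 gives $q(\gamma,\kappa)\ge1-8\kappa^{-3/2}-O(\kappa^{-5/2})$. Part (a) with $\gamma=\kappa/2+2$ gives the matching upper bound on the infimum. □
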